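# The cost of an unknown design density in a convolution regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a compactly supported function, or of its derivatives, in a convolution regression model whose design density is unknown and bounded above and below on an interval. The Fourier transform of the kernel is only required to have a polynomial lower bound. The design density is Hölder continuous, or uniformly close to a given pilot density. For the least favourable kernel, we determine the exact minimax exponent of the mean integrated squared error over Besov balls with $p\ge2$. Below an explicit threshold, which is reached only when the function has smoothness less than $1/2$, not knowing the design costs a power of $n$, and the exponent can have infinitely many regimes. The lower bound holds for one fixed kernel and Gaussian noise, along a sequence of sample sizes.

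**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Deconvolution, Unknown random design, Minimax lower bounds, Moment matching, Higher order bias correction.

## 1. Introduction

Suppose that we observe $n$ i.i.d. pairs $(Y_i,X_i)$ with

$$Y_i=(f\star g)(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

Here $f$ is unknown and supported in $[a,b]$, $g$ is a known integrable kernel, $X_i$ has density $h$, and $\xi_i$ is centred, square integrable and independent of $X_i$. The target is $f^{(m)}$ for an integer $m\ge0$, and the risk is the mean integrated squared error (MISE).

Chesneau and Kachour (2014) studied (1.1) under the one-sided condition $|\mathcal F(g)(x)|\ge c_1(1+x^2)^{-\delta/2}$. When $h$ is known and $f^{(m)}$ has Besov smoothness $s$ with $p\ge2$, their rate is $n^{-\rho_0}$, where

$$\rho_0=\frac{2s}{2s+2m+2\delta+1}.$$

When $h$ is replaced by an estimator with MISE of order $n^{-v}$, $v\le 1$, their Theorem 3.3 gives only $n^{-v\rho_0}$. We ask how much of this loss is unavoidable.

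One might expect that none of it is. In direct regression, an unknown design density bounded above and below does not change the rate over Hölder balls (see Györfi *et al.* (2002)). For periodic deconvolution with random design, Benhaddou (2026) obtains nearly matching bounds, but with known densities, two-sided Fourier bounds and $s\ge1/2$. Ferrere *et al.* (2026) prove a loss due to an unknown design in additive regression, for a function class which is itself defined through the design. Losses are also known for scalar parameters: see Aronow and Lopatto (2026) on the noise variance. We know of no earlier lower bound showing such a loss in (1.1).

We describe what is known about $h$ by a Hölder index $\gamma\in[0,1]$ and by the uniform accuracy $n^{-v/2}$ of a pilot density, with $\gamma+v>0$. In the first part of the study, we construct an estimator with MISE of order $n^{-\rho}$, up to logarithms, for an explicit $\rho=\rho(\gamma,v)$. It needs only two moments of the noise, and $\rho>v\rho_0$ whenever $v<1$.

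In the second part, we construct a compactly supported probability density $g$ for which no estimator improves on this exponent. The known-design exponent $\rho_0$ is therefore attainable for all admissible kernels if and only if

$$s+m+\gamma+\frac v2\ \ge\ \frac{s+m+\delta}{2s+2m+2\delta+1}.\tag{1.2}$$

This always holds when $s+m\ge1/2$. The reason it matters for rougher functions is that a one-sided condition allows $g$ to damp the frequencies being estimated while transmitting frequencies beyond $n$. Oscillations of $f$ at those very high frequencies, when correlated with oscillations of $h$, hide the low frequency signal.

Several ideas come from the estimation of functionals. Higher order bias correction and mixture lower bounds are developed by Robins *et al.* (2008, 2009), and moment matching by Lepski *et al.* (1999). Minimax problems centred at a pilot are studied by Balakrishnan *et al.* (2023). Aronow and Lopatto (2026) match density-weighted moments, and compare a close pair of design points with more distant ones; our arguments have a similar two-scale geometry. The new ingredients here are the kernel, an explicit two-scale prior of every order that is compatible with independent Gaussian noise, and an expansion which matches that prior.

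Section 2 introduces the function class and the exponent. Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

### 2.1. Notation

We write $\mathcal F(u)(x)=\int u(t)e^{-\mathrm ixt}dt$ and $x_+=\max(x,0)$. The operator $\Pi_j$ averages a function over each dyadic interval of length $2^{-j}$. We write $x\sim_jx'$ when $x$ and $x'$ lie in the same such interval.

### 2.2. Besov balls

Fix $0<a<b<1$, $s>0$, $p\in[2,\infty]$, $r\in[1,\infty]$ and $C_1>0$. Let $\mathcal B$ be the set of functions $f$ on $\mathbb R$ which vanish outside $[a,b]$ and satisfy

$$\|f\|_\infty\le C_1,\qquad \|f\|_{B^{s+m}_{p,r}(\mathbb R)}\le C_1.$$

Boundary conditions are thus imposed through the smoothness of the extension by zero. Put $\alpha=\min(s+m,1/2)$. Since $\mathcal B$ is bounded in $B^{s+m}_{2,\infty}(\mathbb R)$, its elements satisfy

$$\|f(\cdot+t)-f\|_2\le C|t|^\alpha,\qquad \int_{|x|>N}x^{2m}|\mathcal F(f)(x)|^2dx\le CN^{-2s}\quad(N\ge1).\tag{2.1}$$

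The definition of Besov norms by moduli of smoothness also gives the following fact. If $u$ is supported in $[0,1]$, $K\ge1$, and $\|u^{(l)}\|_\infty\le AK^l$ for $0\le l\le\lfloor s+m\rfloor+1$, then

$$\|u\|_{B^{s+m}_{p,r}(\mathbb R)}\le CAK^{s+m}.\tag{2.2}$$

### 2.3. The exponent

Let $\gamma\in[0,1]$ and $v\ge0$ satisfy $\gamma+v>0$, and put $w=v/2$. For $\beta\in[0,1/2]$ and integers $k\ge1$, define

$$y_k=\frac{\beta-kw}{\alpha+k\gamma},\qquad z_k=y_k-\frac{\gamma y_k+w}{\alpha},$$

$$T(\beta)=\max\Big\{0,\ \max_{k\ge1}\big[k(y_k-1)+(z_k-1)_+\big]\Big\}.\tag{2.3}$$

In the proofs, $n^{T(\beta)}$ is the factor by which the variance must grow if the bias is to be reduced to $n^{-\beta}$.

We have $z_k\le y_k$, because $\gamma y_k+w=(\gamma\beta+\alpha w)/(\alpha+k\gamma)$. So the $k$-th bracket is positive exactly when $y_k>1$, that is, when $\beta>\alpha+k(\gamma+w)$. Only finitely many $k$ matter. Moreover, $z_k$ increases with $\beta$ if $\gamma<\alpha$, and $z_k\le0$ otherwise. Hence $T$ is continuous and nondecreasing, and the equation

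$$(2s+2m+2\delta+1)\,\nu+T\big((s+m+\delta)\nu\big)=1\tag{2.4}$$

has a unique solution $\nu>0$. We set

$$\rho=\rho(\gamma,v)=2s\nu.$$

Then $\rho\le\rho_0$, with equality exactly under (1.2). Since $T$ vanishes up to $\alpha+\gamma+w$, we also have

$$\rho\ge\min\Big\{\rho_0,\ \frac{2s(\alpha+\gamma+w)}{s+m+\delta}\Big\},$$

which exceeds $v\rho_0$ for $v<1$.

## 3. Rates of convergence

### 3.1. Assumptions

We use the following assumptions.

- **(H1)** The function $f$ belongs to $\mathcal B$.
- **(H2)** The kernel $g$ is integrable and supported in $[-a,1-b]$. For some $c_1>0$ and $\delta>1$, we have $|\mathcal F(g)(x)|\ge c_1(1+x^2)^{-\delta/2}$ on $\mathbb R$.
- **(H3)** The unknown $h$ and a known pilot $h_0$ are densities on $[0,1]$ with values in $[c_2,1/c_2]$, where $0<c_2<1$. For a constant $C_2>0$, the function $u=h/h_0-1$ satisfies
$$|u(x)|\le C_2n^{-v/2},\qquad |u(x)-u(x')|\le C_2n^{-v/2}|x-x'|^\gamma.$$

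Let $\mathcal H_n(\gamma,v)$ be the set of densities $h$ allowed by (H3). For $v=0$ and $h_0=1$, it is an ordinary Hölder ball. For $\gamma=0$, it prescribes only the uniform accuracy of the pilot.

Assumption (K3) of Chesneau and Kachour (2014) asks for $\inf_{\mathbb R}h>0$, which no probability density satisfies. We therefore localize it: under (H1) and (H2), $f\star g$ is supported in $[0,1]$, and $h$ is bounded below there.

### 3.2. Upper bound

Our estimator is based on the spectral cut-off

$$t\longmapsto\frac1{2\pi}\int_{-N}^{N}(\mathrm ix)^m\frac{\mathcal F(\hat R)(x)}{\mathcal F(g)(x)}e^{\mathrm ixt}dx,\qquad N=n^\nu.\tag{3.1}$$

Here $\hat R$ is an estimator of $f\star g$, built in Section 4 as a polynomial in histograms of several resolutions. We let $\hat f^{(m)}$ be the projection of (3.1) on a fixed ball of $\mathbb L^2$ containing $\{f^{(m)}:f\in\mathcal B\}$. The construction uses $s$, $\gamma$ and $v$.

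**Theorem 3.1.** *Let $\gamma+v>0$, and suppose that (H2) holds. There is a constant $C$ such that, for every admissible $h_0$ and all large $n$,*

$$\sup_{f\in\mathcal B}\ \sup_{h\in\mathcal H_n(\gamma,v)}\mathbb E\|\hat f^{(m)}-f^{(m)}\|_2^2\le C(\ln n)^C\,n^{-\rho}.$$

### 3.3. Lower bound

The least favourable kernel is described first.

**Proposition 3.1.** *Let $\delta>1$. There exist a symmetric probability density $g_*$ satisfying (H2), a constant $c_*>0$ and an unbounded set $\mathcal N\subset[3,\infty)$ with the following property. For $N\in\mathcal N$, up to uniform errors smaller than any power of $1/N$,*

$$c_*\mathcal F(g_*)(x)=\begin{cases}N^{-\delta},&3N\le|x|\le5N,\\ 1/\ln N,&8N\le|x|\le e^{N/4}.\end{cases}\tag{3.2}$$

**Theorem 3.2.** *Let $g=g_*$, $\xi_1\sim N(0,1)$, $h_0=1$ and $\gamma+v>0$. There is a constant $C$ such that, for infinitely many $n$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal B}\ \sup_{h\in\mathcal H_n(\gamma,v)}\mathbb E\|\tilde f-f^{(m)}\|_2^2\ge (\ln n)^{-C}n^{-\rho},$$

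*where the infimum is over all estimators.*

The kernel $g_*$ depends only on $\delta$, $a$ and $b$. It shows that the exponent in Theorem 3.1 is optimal for all $s,m,\gamma,v$ at once.

### 3.4. Consequences

Take $m=0$, $s<1/2$ and $\gamma=0$, so that the pilot is our only information on $h$. Then $z_k=y_{k+1}$. For $k\ge2$, we have $k(y_k-1)\le(k-1)(y_{k-1}-1)+y_k-1$. Hence

$$T(\beta)=\max\Big\{0,\ \max_{k\ge1}\Big[\frac{k\beta-(k^2-k+1)w}{s}-k\Big]\Big\},$$

and (2.4) gives

$$\rho(0,v)=\min\Big\{\frac{2s}{2s+2\delta+1},\ \min_{k\ge1}\frac{2s(k+1)+(k^2-k+1)v}{2s+2\delta+1+k(1+\delta/s)}\Big\}.\tag{3.3}$$

We note three consequences of the theorems.

- If $s<(s+\delta)/(2s+2\delta+1)$, the $k$-th fraction in (3.3) at $v=0$ is smaller than $\rho_0$ and strictly decreasing in $k$. The minimizing $k$ then tends to infinity as $v\to0$, so there are infinitely many regimes.
- The estimator $\hat h=1$ has MISE at most $C_2^2n^{-v}$ over the class in Theorem 3.2. So no improvement of Theorem 3.3 of Chesneau and Kachour (2014), by any method, can go beyond the exponent (3.3). For $s=1/4$, $\delta=2$ and $v=1/10$, their exponent is $1/110$, the limit (3.3) is $11/145$, and $\rho_0=1/11$. Theorem 3.1 attains (3.3) when the pilot is uniformly accurate. We do not claim that a bound on its MISE alone suffices.
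- The loss depends on the one-sided nature of (H2). If also $|\mathcal F(g)(x)|\le C|x|^{-1/2}$, then (4.1) below holds with $\alpha=1/2$, and the proof of Theorem 3.1 gives the exponent $\rho_0$.

The last result covers the case where nothing is known about $h$ beyond upper and lower bounds.

**Corollary 3.1.** *Let $m=0$, $s<1/2$, $h_0=1$ and $\rho_*=\min\{\rho_0,\,2s^2/(s+\delta)\}$. For every $\epsilon>0$, the minimax MISE over $\mathcal B\times\mathcal H_n(0,0)$ is $O(n^{-\rho_*+\epsilon})$ under (H2). For $g=g_*$ and standard Gaussian noise, it is at least $n^{-\rho_*-\epsilon}$ for infinitely many $n$.*

**Conclusion.** Under (H1)–(H3), the estimation of $h$ has an unavoidable effect on the worst-case exponent exactly when (1.2) fails. Equation (2.4) gives its size.

## 4. Proofs

Below, $c$ and $C$ are positive constants independent of $n$, $f$ and $h$, and $L$ is a quantity of the form $C(\ln n)^C$. Their values may change from line to line. We put $\beta=(s+m+\delta)\nu$ and $T=T(\beta)$. By (2.4), $\beta<1/2$, $T<1$ and $\nu<1/3$. For $N\asymp n^\nu$,

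$$n^{-\beta}\asymp N^{-(s+m+\delta)},\qquad Nn^{T-1}\asymp n^{-2\beta}.\tag{4.0}$$

**Proof of Theorem 3.1.** Let $R=f\star g$. By (2.1) and Young's inequality,

$$\|R\|_\infty\le C,\qquad \|R-\Pi_jR\|_2\le C2^{-\alpha j}.\tag{4.1}$$

Define $J$ by $n\le2^J<2n$, and put $\eta_j=n^{-w}2^{-\gamma j}$.

*Step 1: a preliminary weight.* We choose a function $\bar h$, bounded above and below by positive constants, such that $H=h/\bar h$ satisfies, for some $\epsilon>0$,

$$\|H-1\|_\infty\le Cn^{-\epsilon},\qquad \|\Pi_{j+1}H-\Pi_jH\|_\infty\le C\eta_j\quad(j\ge J).\tag{4.2}$$

If $v>0$, take $\bar h=h_0$.

If $v=0$, then $\gamma>0$. Estimate $h/h_0$ from the first half of the sample by a histogram with weights $1/h_0(X_i)$ and about $n^{1/3}$ dyadic bins. Clip it to $[c_2^2,c_2^{-2}]$ and multiply by $h_0$ to obtain $\bar h$. By Hoeffding's inequality, (4.2) holds with $\epsilon=\min(\gamma/3,1/12)$, outside an event of probability at most $Cn^{1/3}\exp(-cn^{1/6})$. This event can be ignored because the loss is bounded.

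From now on, we condition on the first half of the sample and assume (4.2).

*Step 2: a telescoping identity.* Put

$$H_j=\Pi_jH,\quad Q_j=\Pi_j(RH),\quad R_j=Q_j/H_j,\quad D_j=H_{j+1}-H_j,\quad E_j=Q_{j+1}-Q_j.$$

The function $R_j$ is the projection of $R$, in $\mathbb L^2(H\,dx)$, on the step functions of level $j$. Hence $\|R-R_j\|_2\le C2^{-\alpha j}$. Let

$$B_j=E_j-R_jD_j=H_{j+1}(R_{j+1}-R_j).$$

Then $\|B_j\|_2\le C2^{-\alpha j}$ and $\Pi_jB_j=0$. Using $1/H_{j+1}=1/H_j-D_j/(H_jH_{j+1})$, we obtain in $\mathbb L^2$

$$\Pi_JR=\frac{Q_J}{H_J}-\sum_{J\le j\le J/\alpha}\Pi_J\Big(\frac{B_jD_j}{H_jH_{j+1}}\Big)+O(1/n).\tag{4.3}$$

*Step 3: polynomial approximation.* Fix an integer $d\ge1/\epsilon$ and put $D_*=H_J-1$. We replace $Q_J/H_J$ by $Q_J\sum_{0\le q<d}(-D_*)^q$, with error $O(1/n)$.

Now fix $j$ in the sum (4.3). A monomial is a formal product

$$P=D_*^qD_{j_1}\cdots D_{j_l},\qquad J\le j_1,\dots,j_l\le j,$$

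of degree $q+l\le d$. Put $\eta(P)=\eta_{j_1}\cdots\eta_{j_l}$. By (4.2),

$$\|P\|_\infty\le C\min\big(\eta(P),\,n^{-\epsilon(q+l)}\big).$$

Let $j'=j'(P)$ be the smallest integer in $[J,j]$ such that

$$2^{-\alpha j'}\eta_j^2\,\eta(P)\le n^{-\beta},\tag{4.4}$$

and let $j'=j$ if there is none.

For $J\le l\le j+1$, the function $H_l-1$ is a sum of $O(\ln n)$ monomials of degree one. Taylor's formula therefore writes $1/(H_jH_{j+1})$ as a combination of monomials of degree less than $d$, with uniform error $O(1/n)$. Apply the identity

$$P=H_{j'(P)}P-(H_{j'(P)}-1)P$$

successively to the monomials of degree $0,1,\dots,d-1$. Each time, keep the first term and expand the second into monomials of the next degree. The monomials of degree $d$ left at the end are $O(1/n)$. Thus

$$\frac1{H_jH_{j+1}}=\sum_{\deg P<d}c_P\,H_{j'(P)}P+O(L/n),\qquad\sum_P|c_P|\le L,$$

with coefficients $c_P$ that do not depend on $f$ or $h$.

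It remains to treat the terms $H_{j'}B_jD_jP$. We call $(j,P)$ *retained* if

$$2^{-\alpha j}\eta_j\,\eta(P)>n^{-\beta}.\tag{4.5}$$

A term that is not retained has $\mathbb L^2$ norm at most $Cn^{-\beta}$, and we delete it. A retained term is replaced by

$$(H_{j'}E_j-Q_{j'}D_j)\,D_jP.\tag{4.6}$$

The error is $H_{j'}(R_{j'}-R_j)D_j^2P$. It vanishes if $j'=j$, and otherwise has norm at most $Cn^{-\beta}$ by (4.4).

We have obtained a known polynomial $G$ in the functions $H_l$ and $Q_l$, of degree at most $d+2$, such that

$$\|\Pi_JG-\Pi_JR\|_2\le Ln^{-\beta}.\tag{4.7}$$

*Step 4: unbiased estimation.* Split the second half of the sample into $d+2$ groups of size $n'\asymp n$. Each group provides the unbiased estimators

$$\hat H_l(x)=\frac{2^l}{n'}\sum_i\frac{\mathbf 1_{\{X_i\sim_lx\}}}{\bar h(X_i)},\qquad \hat Q_l(x)=\frac{2^l}{n'}\sum_i\frac{Y_i\mathbf 1_{\{X_i\sim_lx\}}}{\bar h(X_i)}.$$

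In each product occurring in $G$, estimate different factors from different groups. This gives an unbiased estimator $\hat G$ of $G$, and we set $\hat R=\Pi_J\hat G$.

A factor of level $l$ has bounded mean. Its covariance at $(x,x')$ is bounded in modulus by

$$\Gamma_l(x,x')=Cn^{-1}\big(1+2^l\mathbf 1_{\{x\sim_lx'\}}\big).$$

Consider a product of independent factors of levels $l_0\ge l_1\ge\dots\ge J$. Its covariance is bounded in modulus by $C\sum_{S\ne\emptyset}\prod_{q\in S}\Gamma_{l_q}$. We have $\Gamma_l\le C2^l/n$, $\int\Gamma_l(x,x')dx'\le C/n$ and $2^l/n\ge1$. By Schur's test, the integral of this product against any function of $\mathbb L^2$ norm at most one has variance at most

$$\frac Cn\prod_{q\ge1}\frac{2^{l_q}}n.\tag{4.8}$$

For the terms coming from $Q_J/H_J$, this is $O(1/n)$. For a retained term (4.6), it is at most

$$\frac Cn\cdot\frac{2^{j'}}n\cdot\frac{2^j}n\prod_{q=1}^l\frac{2^{j_q}}n.\tag{4.9}$$

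*Step 5: (4.9) is at most $Cn^{T-1}$.* Put $k=l+1$ and define $y$ by $n^{ky}=2^{j+j_1+\dots+j_l}$. Then $y\ge1$ and $n^y\le2^j$. Also

$$\eta_j\eta(P)=n^{-k(w+\gamma y)},\qquad \eta_j\le n^{-(w+\gamma y)}.$$

Condition (4.5) therefore implies $y<y_k$. By the definition of $j'$, either $j'=J$ or (4.4) fails at $j'-1$. In the second case,

$$2^{j'-1}<n^{z(y)},\qquad z(y)=\frac{\beta-(k+1)(w+\gamma y)}\alpha.$$

So (4.9) is at most $Cn^{\varphi(y)-1}$, where $\varphi(y)=k(y-1)+(z(y)-1)_+$.

The function $\varphi$ is convex, so it suffices to bound it at the endpoints of $[1,y_k]$. Since $z(y_k)=z_k$, we have $\varphi(y_k)\le T$. Since $y_1\le1+T<2$, we have

$$z(1)\le\frac{\beta-w-2\gamma}\alpha=y_1+\frac{\gamma(y_1-2)}\alpha\le1+T,$$

so $\varphi(1)\le T$ as well.

*Step 6: deconvolution.* Steps 4 and 5 give $\mathbb V(\mathcal F(\hat R)(x))\le Ln^{T-1}$ for every $x$. The bounded function $R-\Pi_JR$ has mean zero on each interval of level $J$, so $|\mathcal F(R-\Pi_JR)(x)|\le C|x|/n$. With (4.7), (4.0) and $N^2\le n$, we get

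$$\mathbb E\int_{-N}^N|\mathcal F(\hat R-R)(x)|^2dx\le L\Big(Nn^{T-1}+n^{-2\beta}+\frac{N^3}{n^2}\Big)\le LN^{-2(s+m+\delta)}.$$

By Parseval's identity, (H2) and (2.1), the MISE of (3.1) is at most

$$LN^{2m+2\delta}N^{-2(s+m+\delta)}+CN^{-2s}\le Ln^{-\rho}.$$

The projection does not increase the error, and Theorem 3.1 follows. $\square$

**Proof of Proposition 3.1.** Let $\psi$ be an even Schwartz function such that $0\le\mathcal F(\psi)\le1$, $\mathcal F(\psi)=1$ on $\{2\le|x|\le6\}$, and $\mathcal F(\psi)=0$ outside $\{1\le|x|\le7\}$. The function $\phi(t)=(t-\sin t)/t^3$ satisfies

$$\phi(t)\ge \frac c{1+t^2},\qquad \mathcal F(\phi)(x)=\frac\pi2(1-|x|)_+^2.$$

So $G=C\phi-\psi$ is nonnegative for large $C$. Its Fourier transform is at least $-1$ everywhere and nonnegative on $[-1,1]$. It equals $-1$ on $\{2\le|x|\le6\}$ and vanishes for $|x|\ge7$.

Let $N_1=3$, $N_{l+1}=\exp(\exp N_l)$, $\ell_l=\ln N_l$ and $\mathcal N=\{N_l:l\ge1\}$. Define

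$$\Gamma(x)=\sum_{l\ge1}\frac1{\ell_l}\exp\Big(-\frac{x^2}{\ell_{l+1}^2}\Big)\Big[1+(1-\ell_lN_l^{-\delta})\,\mathcal F(G)(x/N_l)\Big].$$

Each bracket is the Fourier transform of a positive measure of bounded mass, and $\sum_l1/\ell_l<\infty$. Hence $\Gamma=\mathcal F(\tilde g)$ for an even, nonnegative, integrable function $\tilde g$.

The $l$-th bracket is at least $1$ for $|x|\le N_l$, and at least $\ell_lN_l^{-\delta}$ everywhere. So all terms are positive, and the $l$-th one is at least $e^{-1}|x|^{-\delta}$ for $\ell_l\le|x|\le\ell_{l+1}$. The first term is bounded below for $|x|\le\ell_1$. Thus $\Gamma(x)\ge c(1+x^2)^{-\delta/2}$ on $\mathbb R$.

Let $N=N_l$ and $N\le|x|\le e^{N/2}$. The terms before the $l$-th contribute $O(\exp(-(N/\ln N)^2))$, and those after it contribute $O(e^{-N})$. The Gaussian factor of the $l$-th term is $1+O(e^{-N})$. Up to these errors, $\Gamma$ equals $N^{-\delta}$ for $2N\le|x|\le6N$, and $1/\ln N$ for $7N\le|x|\le e^{N/2}$.

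Finally, take an even $W\in\mathcal C_c^\infty$, supported in $[-a,1-b]$, with $W\ge0$, $\mathcal F(W)\ge0$ and $W(0)=1$. A normalized convolution square of a narrow even bump will do. Put $c_*=\int W\tilde g$ and $g_*=W\tilde g/c_*$. Then $c_*\mathcal F(g_*)$ is the convolution of the bounded function $\Gamma$ with the rapidly decreasing probability density $\mathcal F(W)/(2\pi)$. This convolution preserves the polynomial lower bound up to a constant, and gives (3.2). $\square$

**Proof of Theorem 3.2.** All the functions $f$ constructed below have norms tending to zero. We may therefore rescale them and work with $g=c_*g_*$. Let $N\in\mathcal N$ be large, $n=\lfloor N^{1/\nu}\rfloor$ and $\ell=\ln N$. A quantity is *negligible* if it is smaller than any power of $1/n$.

*Step 1: wave packets.* Let $\vartheta$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put

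$$\omega(t)=\cos(4Nt)\exp\big(-(Nt/\ell)^2\big)\,\vartheta(Nt/\ell^2).$$

Then $|\omega|\le1$, $\|\omega^{(l)}\|_\infty\le C_lN^l$ and $\|\omega\|_2^2\asymp\ell/N$. Removing the cut-off changes $\omega$ negligibly in $\mathbb L^2$. The Fourier transform of a Gaussian then shows that $\mathcal F(\omega)$ has negligible $\mathbb L^2$ norm outside $\{3N\le|x|\le5N\}$. Hence $\|\omega^{(m)}\|_2\ge cN^m\|\omega\|_2$ and, by (3.2),

$$\|N^\delta\omega\star g-\omega\|_2\ \text{ is negligible.}\tag{4.10}$$

Choose $\Lambda\asymp N/\ell^2$ disjoint intervals in $[a,b]$, called *blocks*, with lengths between $2\ell^2/N$ and $3\ell^2/N$. Let $\omega_\lambda$ be a translate of $\omega$ supported in block $\lambda$.

Suppose first that $T=0$. Take $h=1$ and

$$f=\ell^{-2}N^{-s-m}\sum_\lambda\sigma_\lambda\omega_\lambda,\qquad\sigma\in\{-1,1\}^\Lambda.$$

By (2.2), $f\in\mathcal B$. By (4.10), changing one sign gives a Kullback divergence at most $C\ell^{-3}nN^{-(2s+2m+2\delta+1)}=o(1)$. Assouad's lemma (see the Appendix) gives the lower bound $N^{-2s}/L$, as required.

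From now on, $T>0$. Then $\alpha<\beta<1/2$, so $m=0$ and $\alpha=s$.

*Step 2: a prior on one cell.* Fix $k$ attaining the maximum in (2.3). Write $y=y_k>1$ and $z=z_k$, and let $\iota=\mathbf 1_{\{z>1\}}$. Put

$$K_1=\begin{cases}\lceil n^z\rceil,&\iota=1,\\ \lceil n^y\rceil,&\iota=0,\end{cases}\qquad K_2=3K_1\lceil n^y/K_1\rceil\asymp n^y.$$

Then $K_1\ge n^{1+c}$ and

$$(n/K_2)^k(n/K_1)^\iota\asymp n^{-T}.\tag{4.11}$$

Divide $[0,1]$ into $K_1$ equal *coarse cells*, and into $K_2$ equal *fine cells*. We choose the blocks to be unions of coarse cells. A fine cell is *active* if it lies in the middle third of its coarse cell. Define the amplitudes

$$\eta=\ell^{-1}n^{-w-\gamma y},\qquad \tau_2=\ell^{-3}n^{-sy},\qquad \tau_1=\iota\,\tau_2/\eta=\iota\,\ell^{-2}n^{-sz},$$

$$\kappa=\tau_2\eta^k=\ell^{-k-3}n^{-\beta}.$$

Each of $\tau_1$, $\tau_2$ and $\kappa$ is at most $\ell^{-2}n^{-s}$.

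Let $\Psi\in\mathcal C_c^\infty(0,1)$ take values in $[0,1]$ and equal one on $[1/3,2/3]$. Let $\chi(t)=\Psi(4t)-\frac12\Psi(2t-1)$. Then $|\chi|\le1$, $\int\chi=0$ and $\int\chi^{k+1}>0$. Write $\Psi_I$ and $\chi_e$ for the affine copies of these functions on a coarse cell $I$ and a fine cell $e$.

On a coarse cell $I$, for parameters $\zeta,\varepsilon_e,u_e\in[-1,1]$, set

$$h=1+\eta\sum_eu_e\chi_e,\qquad \tilde R=\tau_1\zeta\Psi_I+\frac{\tau_2}{h}\sum_e\varepsilon_e\chi_e.\tag{4.12}$$

The sums run over the active cells of $I$. Every fine cell has $h$-probability $1/K_2$, whatever the parameters.

Fix an integer $q_0$ such that $n(n/K_1)^{q_0}\to0$, and then an integer $d\ge\max(q_0,k+1,2/s)$. Let $U$ be uniform on $[-1,1]$. For $0\le j\le d$, let $A_j$ be the unique polynomial of degree at most $d$ such that

$$\mathbb E[A_j(U)U^l]=\mathbf 1_{\{l=j\}},\qquad0\le l\le d.$$

By uniqueness, $A_1$ is odd. By Taylor's formula, for smooth $\Phi$ on $[-1,1]$,

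$$\big|\mathbb E[A_j(U)\Phi(U)]-\Phi^{(j)}(0)/j!\big|\le C\|\Phi^{(d+1)}\|_\infty.\tag{4.13}$$

For $\theta\in[-1,1]$, define a prior $\pi_\theta$ as follows. The variable $\zeta$ is uniform. Given $\zeta$, the pairs $(\varepsilon_e,u_e)$ are i.i.d., with density

$$1+c_0\theta\big[A_0(\zeta)A_1(\varepsilon)A_k(u)-\iota A_1(\zeta)A_0(\varepsilon)A_{k+1}(u)\big]\tag{4.14}$$

with respect to the uniform law on the square. This is a probability density for a small constant $c_0$, since $A_k$ and $A_{k+1}$ have mean zero.

The mean of $\tilde R$ under $\pi_\theta$ vanishes off the active cells. On an active cell, it equals

$$c_0\theta\tau_2\,\mathbb E\frac{A_k(U)\chi_e}{1+\eta U\chi_e}=c_0\theta\tau_2\big((-\eta)^k\chi_e^{k+1}+O(\eta^{d+1})\big).$$

So there is a number $\bar\kappa$, independent of $\theta$ and $I$, such that

$$|\bar\kappa|\asymp\kappa,\qquad\frac1{|I|}\int_I\mathbb E_{\pi_\theta}\tilde R=\theta\bar\kappa,\qquad|\mathbb E_{\pi_\theta}\tilde R|\le C\kappa.\tag{4.15}$$

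*Step 3: the information in one cell.* Consider for the moment the model $Y_i=\tilde R(X_i)+\xi_i$. Suppose that $q\le q_0$ observations fall in $I$, and condition on the fine cell containing each of them. Take as reference measure the product of the uniform laws on these fine cells and of standard Gaussian laws. The mixture density of the $q$ observations is

$$p_\theta=\mathbb E_{\pi_\theta}\prod_ih(X_i)\,\mathcal E(Y_i,\tilde R(X_i)),\qquad\mathcal E(Y,t)=\exp(tY-t^2/2).$$

Call $I$ *informative* if one of its fine cells contains at least $k+1$ observations and $q\ge k+1+\iota$. We claim that the squared Hellinger distance satisfies

$$\mathsf H^2(p_\theta,p_{-\theta})\le\begin{cases}C\kappa^2,&I\text{ informative},\\ Cn^{-4},&\text{otherwise}.\end{cases}\tag{4.16}$$

In this step, bounds written $O(\cdot)$ may contain a factor $\exp(C\sum_i|Y_i|)$. Since $p_\theta\ge c\exp(-\sum_i|Y_i|)$ and $\mathsf H^2\le\int(p_\theta-p_{-\theta})^2/p_\theta$, it suffices to show that $p_\theta-p_{-\theta}$ is $O(\kappa)$ in the first case and $O(n^{-2})$ in the second.

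Given $\zeta$, the density factorizes over the occupied fine cells. The factor of an inactive cell is a smooth function of $\tau_1\zeta$ and does not involve $\theta$. For an active cell $e$, write $i\in e$ when $X_i\in e$, and put $\chi_i=\chi_e(X_i)$. Its factor is

$$V_e^0(\tau_1\zeta)+c_0\theta\big[A_0(\zeta)V_e^1(\tau_1\zeta)-\iota A_1(\zeta)V_e^2(\tau_1\zeta)\big].$$

Here $V_e^0(t)$, $V_e^1(t)$ and $V_e^2(t)$ are the uniform averages over $(\varepsilon,u)$ of

$$\prod_{i\in e}(1+\eta u\chi_i)\,\mathcal E\Big(Y_i,\ t+\frac{\tau_2\varepsilon\chi_i}{1+\eta u\chi_i}\Big),$$

multiplied respectively by $1$, $A_1(\varepsilon)A_k(u)$ and $A_0(\varepsilon)A_{k+1}(u)$.

Apply (4.13) in $\varepsilon$. The error is $O(\tau_2^{d+1})=O(n^{-2})$. The value and the first derivative at $\varepsilon=0$ are polynomials in $u$ of degree at most $q_0$, so $A_k$ and $A_{k+1}$ extract their coefficients exactly. Let $S_j$ be the $j$-th elementary symmetric polynomial, and $\mathcal E_e(t)=\prod_{i\in e}\mathcal E(Y_i,t)$. We find

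$$V_e^1(t)=\tau_2\eta^k\,\mathcal E_e(t)\sum_{i\in e}(Y_i-t)\,\chi_i\,S_k\big((\chi_l)_{l\in e,\,l\ne i}\big)+O(n^{-2}),$$

$$V_e^2(t)=\eta^{k+1}\,\mathcal E_e(t)\,S_{k+1}\big((\chi_l)_{l\in e}\big)+O(n^{-2}).$$

Both main terms vanish when $e$ contains at most $k$ observations. If this holds for every active cell, then $p_\theta-p_0=O(n^{-2})$.

The only other non-informative case is $\iota=1$ and $q=k+1$, with all observations in one active cell. Applying (4.13) in $\zeta$ to the main terms gives

$$p_\theta-p_0=c_0\theta\,(\tau_2\eta^k-\tau_1\eta^{k+1})\Big(\prod_i\chi_i\Big)\sum_iY_i+O(n^{-2})=O(n^{-2}),$$

because $\tau_1\eta=\tau_2$.

In the informative case, deleting all the terms $V_e^1$ changes $p_{\pm\theta}$ by $O(\kappa)$. If $\iota=0$, what remains does not depend on $\theta$. If $\iota=1$, replace each $V_e^2$ by its main term and expand in powers of $\theta$. The even powers cancel in $p_\theta-p_{-\theta}$. The coefficient of an odd power $\theta^j$ has the form $\mathbb E[A_1(\zeta)^j\Phi(\tau_1\zeta)]$, with $\Phi'=O(\eta^{k+1})$. Since $A_1^j$ is odd, we may subtract $\Phi(0)$, and the coefficient is $O(\tau_1\eta^{k+1})=O(\kappa)$. This proves (4.16).

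*Step 4: the prior on $(f,h)$.* Fix $\sigma\in\{-1,1\}^\Lambda$. For a coarse cell $I$ in block $\lambda$, draw the parameters from $\pi_\theta$ with $\theta=\sigma_\lambda|I|^{-1}\int_I\omega_\lambda$, independently over cells. Outside the blocks, put $h=1$ and $\tilde R=0$. Let $\tilde R_\lambda$ equal $\tilde R$ on block $\lambda$ and zero elsewhere. Define

$$Z_\lambda=\tilde R_\lambda-\sigma_\lambda\bar\kappa\omega_\lambda,\qquad f_\lambda=\sigma_\lambda\bar\kappa N^\delta\omega_\lambda+\ell Z_\lambda,\qquad f=\sum_\lambda f_\lambda.$$

We have $\|h-1\|_\infty\le\eta$ and $\|h'\|_\infty\le C\eta K_2$. So the $\gamma$-Hölder constant of $h$ is at most $C\eta K_2^\gamma\le Cn^{-w}/\ell$, and $h\in\mathcal H_n(\gamma,v)$ for large $N$.

Apply (2.2) separately at the three scales $N$, $K_1$ and $K_2$. The Besov norm of $f$, and also its supremum norm, are at most

$$C\big(\kappa N^{s+\delta}+\ell\tau_1K_1^s+\ell\tau_2K_2^s\big)\le C/\ell.$$

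Thus $f\in\mathcal B$ for every value of the parameters.

We next show that, under the prior,

$$n\,\mathbb E\|f_\lambda\star g-\tilde R_\lambda\|_2^2\to0.\tag{4.17}$$

We have

$$f_\lambda\star g-\tilde R_\lambda=\sigma_\lambda\bar\kappa(N^\delta\omega_\lambda\star g-\omega_\lambda)+(\ell Z_\lambda\star g-Z_\lambda).$$

The first term is negligible by (4.10). The multiplier $\ell\mathcal F(g)-1$ is $O(\ell)$ everywhere, and negligible for $8N\le|x|\le e^{N/4}$. Frequencies beyond $e^{N/4}$ contribute negligibly, since $\|Z_\lambda'\|_2$ is at most a power of $n$.

For $|x|\le8N$, the variable $\mathcal F(Z_\lambda)(x)$ is a sum of $O(K_1\ell^2/N)$ independent terms, one for each coarse cell of the block. Each term is bounded by $Cn^{-s}/K_1$. By (4.15), $\int_I\mathbb EZ_\lambda=0$ and $|\mathbb EZ_\lambda|\le C\kappa$, so each term has mean $O(\kappa N/K_1^2)$. Therefore

$$\ell^2\int_{-8N}^{8N}\mathbb E|\mathcal F(Z_\lambda)(x)|^2dx\le LN\Big(\frac{n^{-2s}}{NK_1}+\frac{\kappa^2}{K_1^2}\Big)\le Ln^{-1-2s}.$$

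This proves (4.17).

*Step 5: neighbouring signs cannot be distinguished.* Let $\mathbb P_\sigma$ be the law of the sample (1.1), averaged over the prior. Suppose that $\sigma$ and $\sigma'$ differ only at $\lambda$.

The parameters of the other blocks have the same law under $\sigma$ and $\sigma'$, so we may condition on them. Subtracting $\sum_{\lambda'\ne\lambda}(f_{\lambda'}\star g)(X_i)$ from each $Y_i$ is then a fixed bijection of the data. It leaves the regression function $f_\lambda\star g$. By convexity, Pinsker's inequality and (4.17), replacing this function by $\tilde R_\lambda$ changes each mixture by $o(1)$ in total variation.

In the resulting model, the allocation of the observations to fine cells has a law free of the parameters. Given this allocation, different coarse cells are independent, and those outside block $\lambda$ have the same law under $\sigma$ and $\sigma'$. With probability at least $1-n(n/K_1)^{q_0}=1-o(1)$, no coarse cell contains more than $q_0$ observations. On this event, by (4.16), the conditional squared Hellinger distance is at most

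$$C\kappa^2\,\#\{\text{informative cells in block }\lambda\}+Cn^{-3}.$$

An informative cell requires one observation in the block, $k$ more in the same fine cell, and $\iota$ more in the same coarse cell. By (4.11) and (4.0), the expected number of informative cells in the block is at most

$$C\,\frac{n\ell^2}N\Big(\frac n{K_2}\Big)^k\Big(\frac n{K_1}\Big)^\iota\le C\ell^2\,\frac{n^{1-T}}N\le C\ell^2n^{2\beta}.$$

Since $\kappa^2\ell^2n^{2\beta}=\ell^{-2k-4}$, we conclude that $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\to0$, uniformly over neighbouring pairs.

*Step 6: conclusion.* Put $f_\sigma^\circ=\bar\kappa N^\delta\sum_\lambda\sigma_\lambda\omega_\lambda$. By Assouad's lemma, every estimator $\tilde f$ satisfies

$$\max_\sigma\mathbb E_\sigma\|\tilde f-f_\sigma^\circ\|_2^2\ge c\Lambda\kappa^2N^{2\delta}\|\omega\|_2^2\ge N^{-2s}/L.$$

On the support of the prior, $\|f-f_\sigma^\circ\|_2^2\le Cn^{-2s}$, which is $o(N^{-2s}/L)$ because $\nu<1/3$. So for some $\sigma$, the prior average of the MISE of $\tilde f$ is at least $N^{-2s}/L$. The prior is supported in $\mathcal B\times\mathcal H_n(\gamma,v)$, and Theorem 3.2 follows. $\square$

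**Proof of Corollary 3.1.** We have $\mathcal H_n(0,v)\subset\mathcal H_n(0,0)$, and (3.3) tends to $\rho_*$ as $v\to0$. So Theorem 3.2 gives the lower bound.

For the upper bound, fix a small $\epsilon'>0$ and take $2^J\asymp n^{1-3\epsilon'}$. Let $\bar h$ be the histogram of level $J$ from the first half of the sample, clipped to $[c_2,1/c_2]$. In the notation of the proof of Theorem 3.1, Bernstein's inequality gives $\|H_J-1\|_\infty\le Cn^{-\epsilon'}$ outside an event of probability at most $Cn\exp(-cn^{\epsilon'})$.

Estimate $Q_J\sum_{0\le q<d}(1-H_J)^q$, with $d\ge1/\epsilon'$, as in Step 4 of that proof. Its $\mathbb L^2$ distance to $R$ is $O(2^{-Js})$. Since now $\Gamma_J\le C$, the variance bound (4.8) is replaced by $C/n$. The estimator (3.1) with cut-off $N$, projected as before, has MISE at most

$$C\Big(N^{2\delta}\big(N/n+n^{-2s(1-3\epsilon')}\big)+N^{-2s}\Big).$$

It remains to take $N=n^{\rho_*/(2s)}$ and $6s\epsilon'\le\epsilon$. $\square$

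## Appendix

We use Assouad's lemma in the following form (see Tsybakov (2009), Section 2.7). Let $u_1,\dots,u_\Lambda$ be orthogonal elements of $\mathbb L^2$ with equal norms. Let $(\mathbb P_\sigma)_{\sigma\in\{-1,1\}^\Lambda}$ be probability measures such that $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator $\tilde u$ satisfies

$$\max_\sigma\mathbb E_\sigma\Big\|\tilde u-\sum_\lambda\sigma_\lambda u_\lambda\Big\|_2^2\ge\frac\Lambda4\|u_1\|_2^2.$$
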